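\documentclass[9pt,shortpaper,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Necessary and sufficient conditions for exact relaxation of sparse control node scheduling with application to structured networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when control node scheduling under $L^0$ and $\ell^0$ constraints has the same solutions as its relaxation in a linear time-invariant network.
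Known sufficient conditions either cover only the trace of the controllability Gramian or depend on the unknown optimal Gramian.
We consider three classes of monotone metrics, represented by the trace, the log-determinant and the smallest eigenvalue.
For each class, we give a condition on the system matrices alone that is necessary and sufficient for equivalence to hold for all metrics of the class and all activation budgets.
For the largest class, the condition is an eigenvector test of Hautus type.
For the trace and nonzero input vectors, we also decide equivalence for each individual budget.
Finally, for directed networks with freely chosen edge weights, we characterize the graphs on which the eigenvector test holds for almost all weights.
\end{abstract}

\begin{IEEEkeywords}
controllability Gramian, convex relaxation, networked systems, sparse control
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

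In a large network, only a few nodes can be actuated at once, and each actuator may be available for a limited time.
The first restriction is an $\ell^0$ constraint and the second is an $L^0$ constraint.
{\em Control node scheduling} asks how to use these resources so that the network becomes easy to steer.
Ease of steering is commonly measured by the trace, the determinant, the trace of the inverse, or the smallest eigenvalue of the controllability Gramian~\cite{MW72,PZB14,SCL16}.
A schedule is binary, so one computes with a relaxation that allows values in $[0,1]$.
The basic question is whether the two problems have the same solutions.

For the trace and a single $L^0$ constraint, Ikeda and Kashima~\cite{IK18} gave a sufficient condition, and Olshevsky~\cite{Ols19} described all solutions by a rearrangement.
Ikeda, Sakurama and Kashima~\cite{ISK22} introduced the problem with both constraints.
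Their main theorem concerns the trace.
It gives equivalence when the functions $\|e^{At}b_j\|^2$ and their pairwise differences are nonconstant, where the $b_j$ are the input vectors.

A large trace does not even imply controllability, and later work has turned to the other metrics.
The work~\cite{IK22} replaces the determinant and the smallest eigenvalue by approximations.
The closest result to ours is due to Ohtsuka, Ikeda and Kashima~\cite{OIK22}, who treat any continuously differentiable metric.
Their sufficient condition involves the gradient of the metric at the optimal Gramian, so it cannot be evaluated before the problem is solved.
It does not cover the nonsmooth smallest eigenvalue, and existence of solutions is left open there.

This paper gives conditions that are necessary as well as sufficient, and that involve only the system matrices $(A,B)$.
We divide monotone metrics into three nested classes, with no smoothness or concavity assumption.
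For each class, we characterize the systems for which equivalence holds for all metrics of the class and all activation budgets (Theorem~\ref{thm:equiv}).
The first case shows that the condition of~\cite{ISK22} is necessary in this sense.
The second covers the determinant and the average control energy, and the third also covers the worst-case energy.
Theorem~\ref{thm:test} turns the last two conditions into spectral tests.
For example, when $A$ has real eigenvalues, the third condition says that $A$ is invertible and that all pairs $(A,b_j)$ and $(A,b_j\pm b_i)$, $i\neq j$, are controllable.
We also prove that a solution with finitely many switchings always exists (Theorem~\ref{thm:exist}), and give an exact criterion for the trace at fixed budgets when no $b_j$ is zero (Theorem~\ref{thm:trace}).

As an application, we consider directed networks whose edge weights are free parameters (Theorem~\ref{thm:graph}).
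If every node has a self-loop, then for almost all weights the relaxation is exact for the whole second class, whatever the graph.
For the third class we characterize all graphs with this property.
Besides reachability and a cover by disjoint cycles, it requires an odd cycle in every strongly connected component.

Section~\ref{sec:math} fixes notation, and Section~\ref{sec:form} states the scheduling problem.
Section~\ref{sec:analysis} analyzes its relaxation and gives examples.
Structured networks are treated in Section~\ref{sec:graph}, and Section~\ref{sec:concl} concludes.

\section{Mathematical Preliminaries}\label{sec:math}

We write $\mu_L$ for Lebesgue measure, and identify functions and sets that agree up to a null set.
Integrals without limits are taken over $[0,T]$.
The number of nonzero entries of a vector $z$ is $\|z\|_{\ell^0}$, and $\|g\|_{L^0}\triangleq\mu_L(\{t\in[0,T]:g(t)\neq0\})$ for a scalar function $g$.

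The space $\Sn$ of real symmetric matrices carries the inner product $\langle X,Y\rangle\triangleq\Tr(XY)$, and $\Sn_+$ is its positive semidefinite cone.
For $A\in\R^{n\times n}$, the Lyapunov operator on $\Sn$ and its adjoint are
\[
\cL X\triangleq AX+XA^\top,\qquad \cL^*P=A^\top P+PA .
\]
Thus $e^{t\cL}X=e^{At}Xe^{A^\top t}$.
A {\em left eigenvector} of $A$ is a nonzero $w\in\mathbb{C}^n$ with $w^*A=\lambda w^*$.
By the Hautus test~\cite{Hau69}, $(A,b)$ is controllable if and only if $w^*b\neq0$ for every such $w$.

Two standard facts are used repeatedly.
First, a real analytic function on $\R$ that is not identically zero has finitely many zeros in $[0,T]$.
Second, a bounded closed convex subset of $L^2$ is weakly compact.

\section{Problem Formulation}\label{sec:form}

\subsection{System Description}

We use the network model of~\cite{ISK22},
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+B\diag(v(t))u(t),\quad 0\le t\le T,
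\end{equation}
with $A\in\R^{n\times n}$, $B=[b_1,\dots,b_m]\in\R^{n\times m}$ and $m\ge2$.
The measurable {\em schedule} $v(t)\in\{0,1\}^m$ indicates which inputs are active.
Define
\begin{equation}\label{eq:W}
G_j(t)\triangleq e^{At}b_jb_j^\top e^{A^\top t},\quad
W(v)\triangleq\int\sum_{j=1}^m v_j(t)G_j(t)\,dt .
\end{equation}
This is the controllability Gramian of~\eqref{eq:sys}, up to the time reversal $t\mapsto T-t$ of the schedule, which affects none of the constraints below.

\subsection{Main Problem}

A {\em metric} is an upper semicontinuous function $K:\Sn_+\to\R\cup\{-\infty\}$.

\begin{problem}\label{prob:0}
Given $A$, $B$, $T>0$, $\beta\in\{1,\dots,m-1\}$, budgets $\alpha\in(0,T]^m$ and a metric $K$,
\[
\begin{aligned}
&\underset{v}{\text{maximize}} && K(W(v))\\
&\text{subject to} && v(t)\in\{0,1\}^m,\ \|v(t)\|_{\ell^0}\le\beta\quad\forall t,\\
&&& \|v_j\|_{L^0}\le\alpha_j\quad\forall j .
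\end{aligned}
\]
\end{problem}

Consider the cones $\cC_1\supset\cC_2\supset\cC_3$ in $\Sn$ given by
\begin{gather*}
\cC_1\triangleq\{X:\Tr X>0\},\quad
\cC_2\triangleq\Sn_+\setminus\{0\},\\
\cC_3\triangleq\{X:X\succ0\}.
\end{gather*}
A metric is of {\em class $r$} if $K(W')>K(W)$ whenever $W'-W\in\cC_r$ and $K(W)>-\infty$.
The classes grow with $r$.

\begin{rmk}\label{rmk:metrics}
The trace is of class 1, and $\log\det W$ is of class 2.
For $M\succ0$, put
\begin{align*}
K^{\rm av}_M(W)&\triangleq-\Tr(MW^{-1}),\\
K^{\rm wc}_M(W)&\triangleq\lambda_{\min}(M^{-1/2}WM^{-1/2}).
\end{align*}
These measure the average and the worst-case control energy in the state norm defined by $M^{-1}$, and are of class 2 and class 3, respectively.
Both $\log\det$ and $K^{\rm av}_M$ are set to $-\infty$ at singular matrices.
All four metrics are concave.
\end{rmk}

\section{Analysis}\label{sec:analysis}

Let $\VV\triangleq\{z\in[0,1]^m:\sum_jz_j\le\beta\}$.
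The relaxation of Problem~\ref{prob:0} is the following problem, which is convex when $K$ is concave.

\begin{problem}\label{prob:1}
With the data of Problem~\ref{prob:0},
\[
\begin{aligned}
&\underset{v}{\text{maximize}} && K(W(v))\\
&\text{subject to} && v(t)\in\VV\quad\forall t,\qquad \textstyle\int v_j\,dt\le\alpha_j\quad\forall j .
\end{aligned}
\]
\end{problem}

Let $\cV_0,\cV_1$ be the feasible sets of the two problems, and $\cV_0^*,\cV_1^*$ their solution sets.
Then $\cV_0$ consists of the binary elements of $\cV_1$.
The problems are {\em equivalent} if $\cV_0^*=\cV_1^*$.
We always assume that $K(W(v))$ is finite for some $v\in\cV_1$.
For the metrics in Remark~\ref{rmk:metrics}, this holds whenever $(A,B)$ is controllable.
Since $\cV_1$ is weakly compact and $W$ is weakly continuous, $W(\cV_1)$ is compact.
Hence $\cV_1^*\neq\emptyset$.

\subsection{Discreteness and Equivalence}

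Let $e_1,\dots,e_m$ be the unit vectors of $\R^m$, and put $e_0=0$, $b_0=0$ and $G_0=0$.
An {\em index pair} is a pair $(i,j)$ with $0\le i<j\le m$.
For each index pair, define
\[
D_{ij}\triangleq b_jb_j^\top-b_ib_i^\top,\quad
\cX_{ij}\triangleq\operatorname{span}\{\cL^kD_{ij}:k\ge1\}.
\]
For $r=1,2,3$, our condition is
\begin{equation}
\cX_{ij}\cap\cC_r\neq\emptyset\quad\text{for every index pair }(i,j).\tag{H$r$}
\end{equation}
It does not involve $T$, $\alpha$ or $\beta$.
The subspace $\cX_{ij}$ describes how the Gramian changes when activation is exchanged between $i$ and $j$ at no cost to the budgets.

\begin{lemma}\label{lem:var}
A matrix $P\in\Sn$ is orthogonal to $\cX_{ij}$ if and only if $\langle P,G_j(t)-G_i(t)\rangle$ is constant.
Moreover, for every $E\subset[0,T]$ of positive measure,
\[
\cX_{ij}=\Big\{\int_Eh\,(G_j-G_i)\,dt:\ h\in L^\infty(E),\ \int_Eh\,dt=0\Big\}.
\]
\end{lemma}
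\begin{IEEEproof}
The first claim follows from the Taylor series of $G_j(t)-G_i(t)=e^{t\cL}D_{ij}$.
A matrix $P$ is orthogonal to the subspace on the right if and only if $\langle P,G_j-G_i\rangle$ is constant almost everywhere on $E$.
By analyticity, this means that it is constant everywhere.
So the two subspaces have the same orthogonal complement.
\end{IEEEproof}

Put $f_j(t)\triangleq\Tr G_j(t)=\|e^{At}b_j\|^2$.
Taking $P=I$ shows that (H1) is exactly the hypothesis of~\cite[Theorem~2]{ISK22}: no $f_j$ with $j\ge1$, and no difference of two of them, is constant.

A nonbinary $z\in\VV$ either has two fractional entries, or has exactly one and then satisfies $\sum_jz_j<\beta$.
In both cases, $z\pm\delta(e_j-e_i)\in\VV$ for some index pair and some $\delta>0$.
Thus the vertices of $\VV$ are its binary points.
Taking a countable union, we also see that for every nonbinary $v:[0,T]\to\VV$ there are an index pair, a number $\delta>0$ and a set $E$ of positive measure with
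\begin{equation}\label{eq:room}
v(t)\pm\delta(e_j-e_i)\in\VV\quad\forall t\in E .
\end{equation}
We now perturb $v$ on $E$, as in Lindenstrauss's proof of Lyapunov's convexity theorem~\cite{Lin66}.
Improving a design in a matrix order is also familiar from admissibility in experimental design~\cite{Puk93}.

\begin{theorem}[discreteness]\label{thm:disc}
Assume (H$r$).
For every nonbinary $v\in\cV_1$, there is $v'\in\cV_1$ arbitrarily close to $v$ in $L^\infty$ such that $\int v'\,dt=\int v\,dt$ and $W(v')-W(v)\in\cC_r$.
Hence, for a metric of class $r$, every solution of Problem~\ref{prob:1} is binary.
\end{theorem}
\begin{IEEEproof}
Take $(i,j)$, $\delta$ and $E$ from~\eqref{eq:room}, and $X\in\cX_{ij}\cap\cC_r$.
By Lemma~\ref{lem:var}, there is a bounded $h$ supported on $E$ with $\int h\,dt=0$ and $\int h(G_j-G_i)\,dt=X$.
For small $\varepsilon>0$, the schedule $v'=v+\varepsilon h(e_j-e_i)$ takes values in $\VV$ and has the same integral as $v$.
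It satisfies $W(v')-W(v)=\varepsilon X\in\cC_r$.
\end{IEEEproof}

For the converse, we must choose budgets under which a tie between two nodes actually occurs at the optimum.

\begin{lemma}\label{lem:tie}
Let $P\succeq0$ be orthogonal to some $\cX_{ij}$.
For any $T$ and $\beta$, there are $\alpha\in(0,T]^m$ and a nonbinary maximizer $v$ of $\langle P,W(\cdot)\rangle$ over $\cV_1$ such that $\int v_k\,dt>0$ for all $k$.
\end{lemma}
\begin{IEEEproof}
Put $q_k\triangleq\langle P,G_k\rangle\ge0$, so that $\langle P,W(v)\rangle=\int\sum_kq_kv_k\,dt$.

{\em Case 1: $q_l$ is constant for some $l\ge1$.}
Let all budgets equal $T/(4m)$, and take any maximizer $v$.
The set $E=\{t:\sum_kv_k(t)\le1/2\}$ has measure at least $T/2$.
Replace $v_l$ by zero.
Then add to each component the constant multiple of $1_E$ that raises its integral to $T/(4m)$.
Each added constant is at most $1/(2m)$, so the new schedule is feasible.
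Its value is no smaller, because $q_k\ge0$ and $q_l$ is constant.
Its $l$th component is fractional on $E$.

{\em Case 2: none of $q_1,\dots,q_m$ is constant.}
By Lemma~\ref{lem:var}, $q_j-q_i$ is constant, so $i\ge1$.
Choose $t_0\in(0,T)$ with $\dot q_j(t_0)\neq0$ and $q_k(t_0)>0$ for all $k\ge1$.
Put
\[
\phi\triangleq q_i-q_i(t_0)=q_j-q_j(t_0).
\]
Near $t_0$ there are intervals $I_+$ and $I_-$ of a common length $\eta>0$ such that $0<\pm\phi<\min_{k\ge1}q_k$ on $I_\pm$.
Split $\{1,\dots,m\}\setminus\{i,j\}$ into a set $S$ of size $\beta-1$ and a possibly empty set $R$.
Maximize
\[
\Phi(v)\triangleq\int\Big(\phi\,(v_i+v_j)+\sum_{k\in S\cup R}q_kv_k\Big)dt
\]
over $v:[0,T]\to\VV$, subject only to $\int v_k\,dt\le\eta/m$ for $k\in R$.
A maximizer $v$ exists by weak compactness.
Averaging two components, we may assume $v_i=v_j$.

Let $\rho\triangleq\sum_{k\in R}v_k$.
Since $\int\rho\,dt<\eta$, both sets $E_\pm\triangleq\{t\in I_\pm:\rho(t)<1\}$ have positive measure.
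The components outside $R$ have no integral constraint, so they maximize the integrand pointwise with capacity $\beta-\rho(t)$.
On $E_+$ this gives
\[
v_k=1\ \ (k\in S),\qquad v_i=v_j=(1-\rho)/2\in(0,1/2].
\]
On $E_-$ it gives $v_i=v_j=0$.
Every $k\in R$ therefore satisfies $\int v_k\,dt=\eta/m$, since otherwise adding a small multiple of $(1-\rho)1_{E_-}$ to $v_k$ would increase $\Phi$.
Thus $v$ is nonbinary and has no zero component.

Set $\alpha_i=\alpha_j=\int v_i\,dt$, $\alpha_k=T$ on $S$, and $\alpha_k=\eta/m$ on $R$.
Then $v\in\cV_1$, and every $u\in\cV_1$ satisfies
\begin{align*}
\langle P,W(u)\rangle
&=\Phi(u)+q_i(t_0)\!\int\! u_i\,dt+q_j(t_0)\!\int\! u_j\,dt\\
&\le\Phi(v)+q_i(t_0)\alpha_i+q_j(t_0)\alpha_j=\langle P,W(v)\rangle .
\end{align*}
\end{IEEEproof}

We can now state the main result.

\begin{theorem}[equivalence]\label{thm:equiv}
Fix $A$, $B$, $T$, $\beta$ and $r\in\{1,2,3\}$.
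The following are equivalent.
\begin{enumerate}
\item[(a)] Condition (H$r$) holds.
\item[(b)] $\cV_0^*=\cV_1^*$ for every $\alpha\in(0,T]^m$ and every metric of class $r$.
\end{enumerate}
If $r=1$, or if $(A,B)$ is controllable, they are also equivalent to the following.
\begin{enumerate}
\item[(c)] $\cV_0^*=\cV_1^*$ for every $\alpha\in(0,T]^m$ and for the metric $\Tr$ if $r=1$, all $K^{\rm av}_M$ if $r=2$, and all $K^{\rm wc}_M$ if $r=3$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Under (a), Theorem~\ref{thm:disc} gives $\emptyset\neq\cV_1^*\subset\cV_0\subset\cV_1$.
So the optimal values agree, and (b) follows.
Statement (c) is a special case of (b).

Suppose that $\cX_{ij}\cap\cC_r=\emptyset$ for some index pair.
Then there is $P\succeq0$ that is orthogonal to $\cX_{ij}$ and satisfies $\langle P,X\rangle>0$ on $\cC_r$.
For $r=1$, take $P=I$.
For $r=2$, separate $\cX_{ij}$ strictly from the compact convex set $\{X\succeq0:\Tr X=1\}$, which gives $P\succ0$.
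For $r=3$, separate it from the open cone $\cC_3$, which gives $P\in\Sn_+\setminus\{0\}$.
The metric $\langle P,\cdot\rangle$ is of class $r$, and Lemma~\ref{lem:tie} supplies budgets with a nonbinary maximizer $v$.
So (b) fails, and so does (c) when $r=1$.

Now let $(A,B)$ be controllable, and put $W_*\triangleq W(v)$.
If $x^\top W_*x=0$, then each $x^\top e^{At}b_k$ vanishes on a set of positive measure, hence identically, and so $x=0$.
Thus $W_*\succ0$.

For $r=2$, take $M=W_*PW_*\succ0$.
The concave function $K^{\rm av}_M$ has gradient $P$ at $W_*$, so every $u\in\cV_1$ satisfies
\[
K^{\rm av}_M(W(u))-K^{\rm av}_M(W_*)\le\langle P,W(u)-W_*\rangle\le0 .
\]
For $r=3$, take $M=W_*$.
If $K^{\rm wc}_M(W(u))>1=K^{\rm wc}_M(W_*)$, then $W(u)\succ W_*$ and $\langle P,W(u)\rangle>\langle P,W_*\rangle$, which is impossible.
In both cases the nonbinary $v$ is optimal, so (c) fails.
\end{IEEEproof}

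\begin{rmk}
The condition of~\cite{OIK22} asks that the gradient of $K$ at the optimal Gramian be orthogonal to no $\cX_{ij}$.
Its sufficiency also follows from~\eqref{eq:room} and Lemma~\ref{lem:var}, since the Gramian of a nonbinary schedule can be moved in every direction of some $\cX_{ij}$.
Conditions (H2) and (H3) need neither the optimal Gramian nor a gradient.
For one fixed metric, such as $\log\det$, we claim only that they are sufficient.
\end{rmk}

\subsection{Spectral Tests}

Conditions (H2) and (H3) are linear matrix inequalities.
They can also be decided spectrally, by the following case of the Krein--Rutman theorem~\cite{KR48}.
Semidefinite eigenvectors of Lyapunov operators are used in a related way in Hautus tests for stochastic systems~\cite{Dam07}.

\begin{lemma}\label{lem:pf}
Let $\mathcal M$ be $\cL$ or $\cL^*$.
An $\mathcal M$-invariant subspace $\mathcal U\subset\Sn$ that meets $\cC_2$ contains an eigenvector of $\mathcal M$ that lies in $\cC_2$.
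\end{lemma}
\begin{IEEEproof}
For large $s$, the invertible operator $\mathcal N=(s-\mathcal M)^{-1}=\int_0^\infty e^{-st}e^{t\mathcal M}dt$ preserves $\mathcal U$ and $\Sn_+$.
By Brouwer's theorem, $X\mapsto\mathcal NX/\Tr(\mathcal NX)$ has a fixed point in $\{X\in\mathcal U\cap\Sn_+:\Tr X=1\}$.
This point is an eigenvector of $\mathcal N$, hence of $\mathcal M$.
\end{IEEEproof}

Let $\pi_{ij}$ be the monic real polynomial of least degree with $\pi_{ij}(\cL)\cL D_{ij}=0$.
Call an eigenvalue $\lambda$ of $A$ {\em nonresonant} if it is algebraically simple, $\re\lambda\neq0$, and eigenvalues $\nu,\nu'$ of $A$ satisfy $\nu+\nu'=\lambda+\bar\lambda$ only when $\{\nu,\nu'\}=\{\lambda,\bar\lambda\}$.

\begin{theorem}[spectral tests]\label{thm:test}
\begin{enumerate}
\item[(a)] Condition (H3) holds if and only if $A$ has no eigenvalue on the imaginary axis and, for every left eigenvector $w$, the numbers
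\[
|w^*b_1|,\ \dots,\ |w^*b_m|
\]
are positive and distinct, in an order that depends only on the real part of the eigenvalue.
\item[(b)] Condition (H2) holds if and only if, for every index pair, $\pi_{ij}$ has a factorization $(s-\mu)g(s)$ with $\mu\in\R$ such that $g(\cL)\cL D_{ij}$ is positive or negative semidefinite.
\item[(c)] Condition (H2) holds if, for every index pair, some nonresonant eigenvalue has a left eigenvector with $|w^*b_i|\neq|w^*b_j|$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Write $d_{ij}(w)\triangleq w^*D_{ij}w=|w^*b_j|^2-|w^*b_i|^2$.

(a) By separation, $\cX_{ij}\cap\cC_3=\emptyset$ if and only if $\cX_{ij}^\perp$ meets $\cC_2$.
This complement is $\cL^*$-invariant.
By Lemma~\ref{lem:pf}, it meets $\cC_2$ if and only if there are $P\in\cC_2$ and $\sigma\in\R$ with
\begin{equation}\label{eq:eig}
A^\top P+PA=2\sigma P,\qquad \sigma\langle P,D_{ij}\rangle=0 .
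\end{equation}

We claim that the solutions $P\in\cC_2$ of the first equation are the nonempty finite sums $\sum_k\re(w_kw_k^*)$, where the $w_k$ are left eigenvectors whose eigenvalues have real part $\sigma$.
Such sums are clearly solutions.
Conversely, write a solution as $P=C^\top C$, with $C$ real and of full row rank.
If $Px=0$, then $PAx=0$.
So $\ker C$ is $A$-invariant, and $CA=FC$ for a real matrix $F$.
The equation becomes $F+F^\top=2\sigma I$.
Hence $F$ has an orthonormal basis $(z_k)$ of left eigenvectors, and all its eigenvalues have real part $\sigma$.
The vectors $w_k=C^\top z_k$ are left eigenvectors of $A$ with the same eigenvalues, and $P=\sum_kw_kw_k^*$.
This proves the claim.

For such a sum, $\langle P,D_{ij}\rangle=\sum_kd_{ij}(w_k)$, and each $w_k$ may be rescaled.
Therefore~\eqref{eq:eig} has no solution if and only if no eigenvalue has real part zero and, for each $\sigma$, the corresponding numbers $d_{ij}(w)$ are all positive or all negative.
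The pairs with $i=0$ give positivity, and the other pairs give the statement on the order.

(b) By Lemma~\ref{lem:pf}, $\cX_{ij}$ meets $\cC_2$ if and only if it contains a semidefinite eigenvector of $\cL$.
The map $g\mapsto g(\cL)\cL D_{ij}$ identifies $\R[s]/(\pi_{ij})$ with $\cX_{ij}$.
Under this identification, the eigenvectors are the nonzero multiples of $\pi_{ij}(s)/(s-\mu)$, where $\mu$ is a real root of $\pi_{ij}$.

(c) Let $z$ be the right eigenvector for $\lambda$ with $w^*z=1$, both vectors being real if $\lambda$ is real.
Expand $G_j(t)-G_i(t)$ in the linearly independent functions $t^ke^{\nu t}$.
By nonresonance, the only term with exponent $\nu=2\re\lambda$ is
\[
c\,d_{ij}(w)\,e^{2t\re\lambda}\re(zz^*),
\]
where $c=1$ for real $\lambda$ and $c=2$ otherwise.
Since $\re\lambda\neq0$ and $d_{ij}(w)\ne0$, Lemma~\ref{lem:var} shows that every $P\perp\cX_{ij}$ is orthogonal to $\re(zz^*)$.
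Hence $\re(zz^*)\in\cX_{ij}\cap\cC_2$.
\end{IEEEproof}

\begin{rmk}
Suppose that $A$ has real eigenvalues.
By (a) and the Hautus test, (H3) holds if and only if $A$ is invertible and all pairs $(A,b_j)$ and $(A,b_j\pm b_i)$, $1\le i\neq j\le m$, are controllable.

Suppose instead that $A$ is irreducible with nonnegative off-diagonal entries, and that its Perron eigenvalue is nonzero.
This eigenvalue is simple and has strictly the largest real part, so it is nonresonant.
If the $b_j$ are unit coordinate vectors, (c) gives (H2) whenever the candidate nodes have distinct entries in the left Perron vector, that is, distinct eigenvector centralities.
\end{rmk}

\subsection{Existence and Fixed Budgets}

The next theorem needs none of the conditions (H$r$).
The qualitative part of (a) is a form of Halkin's bang-bang principle with finitely many switchings~\cite{Hal65}.
We give a direct proof, which also bounds the number of switchings.

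\begin{theorem}[existence]\label{thm:exist}
\begin{enumerate}
\item[(a)] For every $v\in\cV_1$, there is $\hat v\in\cV_0$ with finitely many switching times such that $W(\hat v)=W(v)$ and $\int\hat v\,dt=\int v\,dt$.
If $A$ has real eigenvalues, the number of switching times can be taken to be at most $\binom{m+1}{2}\big(\binom{n+1}{2}+1\big)$, for every $T$.
\item[(b)] For every metric, $\cV_0^*=\cV_1^*\cap\cV_0\neq\emptyset$.
If the problems are equivalent, every solution has the switching properties in (a).
\item[(c)] If $K$ is concave, the problems are equivalent if and only if Problem~\ref{prob:1} has a unique solution.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Fix $\theta>2\|A\|$.
For $u:[0,T]\to\VV$, define $\psi(u)\triangleq\int e^{\theta t}\sum_jju_j\,dt$ and
\[
Y(u)\triangleq\Big(W(u),\int u\,dt,\psi(u)\Big)=\int\Gamma(t)u(t)\,dt ,
\]
where $\Gamma$ is an analytic matrix function.
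Let $\hat v$ maximize $\psi$ among the schedules that share the first two components of $Y(v)$.
It exists by weak compactness.
Put $y\triangleq Y(\hat v)$.

First, every $u$ with $Y(u)=y$ is binary.
Otherwise, take $(i,j)$ and $E$ from~\eqref{eq:room} for $u$.
On $E$, the function $e^{\theta t}$ is not in the span of $1$ and the entries of $G_j-G_i$.
Indeed, such an identity would extend to $\R$ and contradict the growth rates.
Let $h$ be the component of $e^{\theta t}$ orthogonal to this span in $L^2(E)$, extended by zero.
It is bounded.
For small $\varepsilon>0$, the schedule $u+\varepsilon h(e_j-e_i)$ keeps the first two components of $Y$ and increases $\psi$ by $\varepsilon(j-i)\int h^2dt>0$, a contradiction.

Next we construct piecewise constant faces $F_k(t)$ of $\VV$ that contain $\hat v(t)$, starting from $F_0=\VV$.
Let
\[
\cR_k\triangleq\{Y(u):u(t)\in F_k(t)\text{ almost everywhere}\}.
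\]
Suppose that $y$ is not in the relative interior of this convex set.
Choose a linear functional $p_{k+1}$ that is nonconstant on $\cR_k$ and maximal at $y$.
Let $F_{k+1}(t)$ be the set of maximizers of $p_{k+1}(\Gamma(t)z)$ over $z\in F_k(t)$.
It is piecewise constant, because finitely many vertices are compared through analytic functions.
Maximality at $y$ gives $\hat v(t)\in F_{k+1}(t)$ almost everywhere.
Also $\dim\cR_{k+1}<\dim\cR_k$, since $p_{k+1}$ is constant on $\cR_{k+1}$.
So the construction stops at some $\ell$, with $y$ in the relative interior of $\cR_\ell$.

Let $c(t)$ be the average of the vertices of $F_\ell(t)$.
Then $y=Y(\varepsilon c+(1-\varepsilon)u)$ for some $\varepsilon\in(0,1)$ and some $u$ with $u(t)\in F_\ell(t)$.
This schedule must be binary, which forces $F_\ell(t)$ to be a single vertex almost everywhere.
Thus $\hat v=c$ is piecewise constant.

To count switchings, put $s_j(t)\triangleq(p_k(\Gamma(t)e_j))_{k=1}^{\ell}$, so that $s_0=0$.
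The vertices of $F_\ell(t)$ are the lexicographic maximizers of $\sum_jz_js_j(t)$ among the vertices of $\VV$.
They are determined by the lexicographic ranking, with ties, of $s_0(t),\dots,s_m(t)$.
The comparison of $s_i$ and $s_j$ changes only at a zero of the first component of $s_j-s_i$ that is not identically zero.
That component solves the linear differential equation with characteristic polynomial $s(s-\theta)\det(s-\cL)$, of degree $\binom{n+1}{2}+2$.
If $A$ has real eigenvalues, all roots are real.
By Rolle's theorem, the component then has at most $\binom{n+1}{2}+1$ zeros.
There are $\binom{m+1}{2}$ index pairs.

(b) The first claim follows from (a) and $\cV_1^*\neq\emptyset$.
Under equivalence, let $v$ be a solution.
Then $(v+\hat v)/2$ has the same Gramian, so it is a solution and is binary.
Hence $v=\hat v$.

(c) A unique solution is binary by (b).
Conversely, $\cV_1^*$ is convex, and a convex set of binary functions has at most one element.
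\end{IEEEproof}

In particular, under (H$r$), every concave metric of class $r$ has a unique optimal schedule.
When (H1) fails, equivalence for the trace may still hold for some budgets.
The following theorem decides this from any one solution of Problem~\ref{prob:0}.

\begin{theorem}[trace at fixed budgets]\label{thm:trace}
Let $K=\Tr$, assume $b_j\neq0$ for all $j\ge1$, and take any $v\in\cV_0^*$.
Put $E_j\triangleq\{t:v_j(t)=1\}$ and $E_0\triangleq\{t:\sum_jv_j(t)<\beta\}$.
The problems are equivalent if and only if the following hold for all $i,j\in\{1,\dots,m\}$.
\begin{enumerate}
\item[(i)] If $f_i-f_j$ is constant, then $E_i\subset E_j$ or $E_j\subset E_i$.
\item[(ii)] If $f_j$ is constant, then $E_0\subset E_j$.
\item[(iii)] If $f_i=f_j$ and $\mu_L(E_j)<\alpha_j$, then $E_i\subset E_j$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:exist}, $v\in\cV_1^*$, and equivalence means that $v$ is the only solution.
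Each failure produces a second solution.
If (i) fails, exchange $i$ and $j$ on subsets of $E_i\setminus E_j$ and $E_j\setminus E_i$ of equal positive measure.
If (ii) fails, then $\mu_L(E_j)=\alpha_j>0$ by optimality and $f_j>0$, and we move a small part of $E_j$ into $E_0\setminus E_j$.
If (iii) fails, reassign a small part of $E_i\setminus E_j$ from $i$ to $j$.

Conversely, assume (i)--(iii), and let $u\in\cV_1^*$.
The zero schedule satisfies the budget constraints strictly, so Lagrange multipliers $\gamma_j\ge0$ exist~\cite[Sec.~8.3]{Lue69}.
With $\phi_j\triangleq f_j-\gamma_j$, both $u(t)$ and $v(t)$ maximize $\sum_j\phi_j(t)z_j$ over $\VV$ almost everywhere.
Moreover, $\gamma_j=0$ if $u$ or $v$ leaves part of the $j$th budget unused.

Group the indices that have the same function $\phi_j$.
We claim that $\sum_{j\in J}u_j=\sum_{j\in J}v_j$ for every group $J$.
For almost every $t$, different groups have different values, and a value is nonzero unless its function vanishes identically.
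So the pointwise maximization determines the sum over each group with $\phi_j\not\equiv0$.
For a group $J$ with $\phi_j\equiv0$, we have $\sum_Ju_j\le\sum_Jv_j$.
This follows on $E_0$ from (ii), and elsewhere from $\sum_jv_j=\beta$.
Since $\gamma_j=f_j>0$ on $J$, the two sides have the same integral, and the claim follows.

Suppose that $u$ and $v$ differ on some group.
By (i), we can order this group so that the sets $E_l$ decrease.
Let $i$ and $j$ be the first and the last index at which $u$ and $v$ differ.
The sums of $u_l$ and $v_l$ over $i\le l\le j$ agree.
Hence $v_i(t)=0$ forces all these $u_l(t)$ to be $0$, and $v_j(t)=1$ forces them all to be $1$.
Thus $u_i\le v_i$ and $u_j\ge v_j$, and so $\int u_i\,dt<\alpha_i$ and $\int v_j\,dt<\alpha_j$.
This gives $\gamma_i=\gamma_j=0$ and $f_i=f_j$.
By (iii), $v_i=v_j$.
The two forcing statements now give $u_i=v_i$, a contradiction.
\end{IEEEproof}

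\subsection{Example}

The three conditions are different, and the difference is visible for the unweighted metrics.
Take $n=m=2$, $T=1$ and $\beta=1$.

Let $A=-I$, $B=\diag(1,2)$ and $\alpha=(1,1)$.
Then $f_1=e^{-2t}$ and $f_2=4e^{-2t}$, so (H1) holds.
However, $\det W(v)=4\xi_1\xi_2$ with $\xi_j=\int e^{-2t}v_j\,dt$, and this is maximized by $v\equiv(1/2,1/2)$.
So the condition of~\cite{ISK22} does not suffice for the determinant.

Let $A=\diag(-1,-2)$, $B=I$ and $\alpha=(0.01,1)$.
Condition (H2) holds by Theorem~\ref{thm:test}(c).
The nonbinary schedule $v_1=1_{[0,0.01]}$, $v_2=\frac12 1_{(0.01,1]}$ maximizes $W_{11}$, and its Gramian is diagonal with $W_{22}>W_{11}$.
It therefore maximizes $\lambda_{\min}$, so (H2) does not suffice for this metric.

Finally, consider the four-node example of~\cite[Sec.~IV-A]{ISK22}, where $B=I$.
The eigenvalues and the moduli of the left eigenvectors, rounded, are
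\[
\begin{array}{c|cccc}
\lambda&|w_1|&|w_2|&|w_3|&|w_4|\\\hline
0.649&0.430&0.925&1&1.008\\
-0.184&6.32&3.25&1&4.01\\
-0.682\pm0.786\,\mathrm{i}&1.53&0.58&1&0.69
\end{array}
\]
These values pass the test in Theorem~\ref{thm:test}(a).
This single numerical check covers every metric of class 3 and all $T$, $\alpha$ and $\beta$.

\section{Application to Structured Networks}\label{sec:graph}

\subsection{Problem Formulation}

Often the graph of a network is known while its weights are not, as in structural controllability~\cite{Lin74}.
Fix a directed graph on $\{1,\dots,n\}$, with self-loops allowed.
The entry $a_{lk}$ of $A$ is a free real {\em weight} if $k\to l$ is an edge, and is zero otherwise.
Let $a$ be the vector of weights.
The candidate control nodes are $1,\dots,m$, where $2\le m\le n$, and $b_j$ is the $j$th unit vector of $\R^n$.

Cycles are directed and simple, and a self-loop is a cycle of length one.
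Every node reaches itself.
A {\em component} is a strongly connected component $H$, and $A_H$ is the corresponding diagonal block of $A$.
The spectrum of $A$ is the union of the spectra of these blocks.
We ask for which graphs (H2) and (H3) hold for Lebesgue almost all $a$.

\subsection{Analysis}

We begin with an irreducibility statement of a type that goes back to Frobenius; see~\cite{Sch77}.

\begin{lemma}\label{lem:irr}
Let $H$ be a component that contains a cycle.
Write $\det(sI-A_H)=s^\kappa p(s,a)$, where $s$ does not divide $p$.
Then $p$ has positive degree in $s$ and is irreducible in $\R[s,a]$.
\end{lemma}
\begin{IEEEproof}
Let $C$ be a cycle in $H$ of length $\ell$, and let $a_C$ be the product of its weights.
Setting all other weights to zero turns $p$ into a power of $s$ times the irreducible polynomial $s^\ell-a_C$.
In particular, $p$ has positive degree in $s$.

Suppose $p=gh$.
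As $p$ is homogeneous and monic in $s$, we may assume the same of $g$ and $h$.
No weight occurs in both factors, since $p$ has degree at most one in each weight.
By the specialization above, exactly one factor contains a monomial $s^ka_C$, and we assign $C$ to that factor.
If $C$ is assigned to $g$ and $C'$ to $h$, then $p$ contains a monomial $s^{k'}a_Ca_{C'}$.
A monomial of a determinant cannot contain two entries of one column, so $C$ and $C'$ have no common node.

Every edge of $H$ lies on a cycle, and $H$ is connected.
Hence all cycles are assigned to one factor, say $g$.
Then $h$ contains no weight, so it is a power of $s$, and $h=1$.
\end{IEEEproof}

Irreducibility lets us deduce a property of all nonzero eigenvalues of $A_H$ from one eigenvalue of one special matrix.

\begin{lemma}\label{lem:generic}
The following hold for almost all $a$.
\begin{enumerate}
\item[(a)] If a component $H$ contains a cycle of odd length, then $A_H$ has a nonzero eigenvalue.
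Every such eigenvalue is a nonresonant eigenvalue of $A$, and its left eigenvector has $w_j\neq0$ for each node $j$ that reaches $H$.
\item[(b)] No simple eigenvalue of $A$ has a left eigenvector with $|w_i|=|w_j|\neq0$ for some $i\neq j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Take $p$ from Lemma~\ref{lem:irr}.
It has a nonzero root for almost all $a$, because $p(0,a)\not\equiv0$.
Fix a cycle $C$ in $H$ of odd length $\ell$, and a node $j$ that reaches $H$.
Let $a^0$ equal one on $C$ and on a shortest path from $j$ to $C$, and zero elsewhere.
At $a^0$, the nonzero eigenvalues of $A$ are the $\ell$th roots of unity, each simple, and $p(1,a^0)=0$.

Suppose that $Q\in\R[s,a]$ satisfies $Q(1,a^0)\neq0$.
Then $p$ does not divide $Q$, so the resultant of $p$ and $Q$ in $s$ is a nonzero polynomial in $a$.
Hence, for almost all $a$, the polynomial $Q$ vanishes at no root of $p$.
We apply this to two choices of $Q$.

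Let $\chi(z)=\det(zI-A)$.
Put $\nu_1=s$, and let $\nu_2,\dots,\nu_n$ be the roots in $z$ of the monic polynomial $(\chi(z)-\chi(s))/(z-s)$.
Define
\[
Q\triangleq\prod_{k=1}^n\Big[(s+\nu_k)\prod_{l,l'=2}^n(s+\nu_k-\nu_l-\nu_{l'})\Big].
\]
This is symmetric in $\nu_2,\dots,\nu_n$, so it is a real polynomial in $(s,a)$.
If $s=\lambda$ is an eigenvalue, then $\nu_1,\dots,\nu_n$ list the spectrum of $A$.
In that case $Q(\lambda,a)\neq0$ implies nonresonance: the factors with $k=l$ give simplicity, and those with $\nu_k=\bar\lambda$ give the other two requirements.

We check that $Q(1,a^0)\neq0$.
Here each $\nu_k$ is zero or an $\ell$th root of unity, and $\nu_l\neq1$ for $l\ge2$.
Since $\ell$ is odd, $1+\nu_k\neq0$.
Suppose that $1+\nu_k=\nu_l+\nu_{l'}$ with $l,l'\ge2$.
\begin{itemize}
\item If none of $\nu_k,\nu_l,\nu_{l'}$ is zero, then $1\in\{\nu_l,\nu_{l'}\}$, because a nonzero sum of two unit complex numbers determines the summands.
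\item If exactly one is zero, then one $\ell$th root of unity is the sum of two others.
A quotient of two of them is then $e^{\pm\mathrm{i}\pi/3}$, which has order six.
\item If at least two are zero, then $1+\nu_k=0$ or $1\in\{\nu_l,\nu_{l'}\}$.
\end{itemize}
Each case is impossible.

For the second choice, recall that at a simple eigenvalue the adjugate of $\lambda I-A$ is a nonzero column vector times $w^*$.
At $a^0$, the left eigenvector for $\lambda=1$ is the indicator of the nodes of the path and the cycle, so $w_j\neq0$.
Take for $Q$ an entry of the $j$th column of the adjugate of $sI-A$ that is nonzero at $(1,a^0)$.
This gives $w_j\neq0$ at every root of $p$, for almost all $a$.

(b) Fix $i\neq j$.
The set $Z$ of weights violating the claim for this pair is semialgebraic, hence measurable.
For $\tau>0$, let $\Delta_\tau$ be the identity matrix with its $j$th diagonal entry replaced by $\tau$.
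The map $A\mapsto\Delta_\tau^{-1}A\Delta_\tau$ induces an invertible linear map $S_\tau$ of the weights.
It preserves eigenvalues, multiplies $w_j$ by $\tau$, and fixes $w_i$.
For each $a$, we therefore have $S_\tau a\in Z$ for at most $n$ values of $\tau$.
By Fubini's theorem, $S_\tau^{-1}Z$ is null for almost every $\tau$.
Hence $Z$ is null.
\end{IEEEproof}

\begin{theorem}[generic equivalence]\label{thm:graph}
\begin{enumerate}
\item[(a)] If every candidate reaches a cycle of odd length, then (H2) holds for almost all weights.
\item[(b)] Condition (H3) holds for almost all weights if and only if
\begin{enumerate}
\item[(G1)] every candidate reaches every node,
\item[(G2)] the nodes can be covered by node-disjoint cycles, and
\item[(G3)] every component contains a cycle of odd length.
\end{enumerate}
If (G1) or (G2) fails, then (H3) fails for all weights.
If only (G3) fails, then (H3) fails on a nonempty open set of weights.
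\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Take weights as in Lemma~\ref{lem:generic} and an index pair $(i,j)$.
Node $j$ reaches a component with an odd cycle.
So some nonresonant eigenvalue has $w_j\neq0$, and $|w_i|\neq|w_j|$ if $i\ge1$.
Theorem~\ref{thm:test}(c) applies.

(b) By the permutation expansion, (G2) holds if and only if $\det A$ is a nonzero polynomial.
Assume (G1)--(G3).
For almost all weights, $A$ is invertible, and by Lemma~\ref{lem:generic} every eigenvalue is nonresonant with $|w_1|,\dots,|w_m|$ positive and distinct.
By nonresonance, no eigenvalue has zero real part, and distinct eigenvalues with the same real part are conjugate.
Conjugate eigenvectors have the same moduli, so Theorem~\ref{thm:test}(a) gives (H3).

If (G1) fails, some $(A,b_j)$ is uncontrollable for all weights, so $w^*b_j=0$ for some left eigenvector.
If (G2) fails, zero is always an eigenvalue.
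In both cases (H3) fails by Theorem~\ref{thm:test}(a).

Finally, assume (G2), and let $H$ be a component with no odd cycle.
Then $H$ is covered by disjoint even cycles, and every union of disjoint cycles in $H$ has an even number of nodes.
Hence $\det(sI-A_H)=g(s^2,a)$ for a real polynomial $g$.
Choose a cycle in $H$ of length $2k$, give it weights with product $(-1)^k$, and set all other weights to zero.
Then $g(z,a)$ is a power of $z$ times $z^k-(-1)^k$, and has the simple root $-1$.
A negative real root persists for all nearby weights.
So $A$ has an imaginary eigenvalue on an open set, where (H3) fails.
\end{IEEEproof}

By Theorem~\ref{thm:equiv}, the exceptional null set in Theorem~\ref{thm:graph} is the same for all $T$, $\alpha$, $\beta$ and all metrics of the relevant class.

\subsection{Example}

Suppose that every node has a self-loop.
Then (H2) holds for almost all weights on every graph.
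If, in addition, $(A,B)$ is controllable, the relaxations for $\log\det W$ and $-\Tr W^{-1}$ each have a unique solution, which is binary with finitely many switchings.
Condition (H3) holds for almost all weights exactly when every candidate reaches every node.

For a directed ring without self-loops, (G1) and (G2) always hold.
So (H3) holds for almost all weights if and only if the number of nodes is odd.
For the ring with two nodes and $a_{12}a_{21}<0$, the matrix $P=\diag(|a_{21}|,|a_{12}|)\succ0$ satisfies $\cL^*P=0$, so even (H2) fails.
Thus the hypothesis of Theorem~\ref{thm:graph}(a) cannot be dropped, although we do not claim that it is necessary.

\section{Conclusion}\label{sec:concl}

For three classes of Gramian metrics, we have characterized the linear time-invariant systems on which sparse node scheduling is equivalent to its relaxation for all metrics of the class and all budgets.
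The conditions depend only on $(A,B)$, and they admit spectral tests.
For the largest class, generic equivalence is determined by three properties of the network graph.
Two questions remain open: an exact condition on $(A,B)$ for the log-determinant alone, and a necessary and sufficient graph condition for (H2) to hold generically.

\end{document}
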